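# Subset Privacy: One Inequality for the Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under subset privacy, each respondent reports a random set of categories that contains the true one. Wang and Ding stated that the maximum likelihood estimator (MLE) of the population distribution is strongly consistent and asymptotically normal. We derive both results from one application of the arithmetic–geometric mean inequality, which bounds the distance from the MLE to a chosen reference point. Taking the true parameter as that point gives consistency. Taking a least squares fit gives normality, with a remainder of order $1/n$. The proof needs no likelihood equation, Taylor expansion, or uniform convergence, and it also yields the limit law when a category has probability zero.

**Index Terms.** Asymptotic normality, Categorical data, Consistency, Maximum likelihood, Set observation.

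## I. Introduction

A private survey is useful only if the population can still be learned from the answers. In the subset privacy framework of Wang and Ding [1], an answer is a random set containing the respondent's category. Their central guarantee is that, for an identifiable design, the MLE computed from these sets converges almost surely, and that under a positivity condition it is asymptotically normal with the inverse Fisher information as covariance [1, Theorems 2 and 3]. We take this pair of statements as the main theorem and give it a short, self-contained proof.

The version of [1] that we consulted does not print the proofs, but several general methods apply. The classical theory of multinomial models, due to Cramér [2], Rao [3], and Birch [4], combines consistency with a local expansion. Hjort and Pollard [5] used convexity to compare an estimator with the optimizer of a quadratic approximation. For models linear in the parameter, van der Laan [6] replaced the expansion by an exact identity at the MLE. Kuchibhotla [7] obtained deterministic error bounds from the Banach fixed point theorem.

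Our proof borrows three familiar ideas. Replacing the logarithm of a likelihood ratio by its square root is standard in Hellinger consistency proofs, as in van de Geer [8]. Bounding the distance to an optimizer by a gradient is standard in convex optimization [9, Section 9.1.2]. Comparing the MLE with a least squares solution is the strategy of [4], [5]. What we add is to apply the square-root bound *at the least squares fit*. The first-order term vanishes there, so the inequality that proves consistency also proves normality.

**Example 1 (Four colors).** In the urn example of [1], there are four colors. Under the uniform design, a respondent reports the true color together with one of the other three, chosen at random. A pair $\{i,j\}$ is then reported with probability $(w_i+w_j)/3$, where $w$ is the distribution of colors. This probability is linear in $w$. Linearity and the finiteness of the sample space are the features of the model that we exploit.

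This note makes three contributions. First, we prove the main theorem under its original assumptions, for every choice of maximizer. The only limit theorems required are the strong law of large numbers, the central limit theorem, and Slutsky's lemma. Second, the same argument gives the limit law at boundary points where the normal limit fails. Finally, we recover the other four theorems of [1] in a few lines each, and remove a logarithmic factor from one of them.

Section II describes the model, Section III states the results, and Section IV proves the main theorem. Section V concludes. The Appendix contains a comparison with earlier proofs, the boundary case, and the remaining theorems of [1].

## II. The Subset Data Model

**Notation.** We write $[p]=\{1,\dots,p\}$. The indicator vector of $a\subseteq[p]$ is $\mathbf 1_a$, a vector of ones is $\mathbf 1$, and the $p\times p$ identity matrix is $I_p$. The norm $\|\cdot\|$ is Euclidean.

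### A. Designs and parameters

A *conditional design* [1] is a family of numbers $\mu_a\ge0$, $a\subseteq[p]$, such that $\mu_a=0$ when $|a|<2$ and
$$\sum_a\mu_a\mathbf 1_a=\mathbf 1. \tag{1}$$
A respondent has a category $X\in[p]$ with distribution $w$. Given $X=j$, the reported set $A$ equals $a$ with probability $\mu_a$ if $j\in a$, and with probability zero otherwise.

As in [1], let $\alpha=(0,\dots,0,1)^{\mathrm T}$ and $B=(I_{p-1},-\mathbf 1)^{\mathrm T}$. Then $w=\alpha+B\theta$, where $\theta$ belongs to
$$\Theta=\{t\in\mathbb R^{p-1}:\alpha+Bt\ge0\}.$$
From now on, $a$ ranges over the sets with $\mu_a>0$. Define
$$\pi_a(t)=\mu_a\mathbf 1_a^{\mathrm T}(\alpha+Bt).$$
For $t\in\Theta$, the vector $\pi(t)$ is the distribution of $A$ under the parameter $t$. We abbreviate $\pi(\theta)$ to $\pi$. If $D$ is the matrix with rows $d_a^{\mathrm T}=\mu_a\mathbf 1_a^{\mathrm T}B$, then
$$\pi(s)-\pi(t)=D(s-t),\qquad D^{\mathrm T}\mathbf 1=0. \tag{2}$$
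The second identity follows from (1) and $B^{\mathrm T}\mathbf 1=0$.

### B. Likelihood and information

Let $A_1,\dots,A_n$ be independent copies of $A$, and let $f_a$ be the fraction of them equal to $a$. An *MLE* $\widehat\theta_n$ is any maximizer over $\Theta$ of the likelihood
$$\prod_{a:f_a>0}\pi_a(t)^{nf_a}.$$
One exists because $\Theta$ is compact. We put $\widehat w_n=\alpha+B\widehat\theta_n$.

When every $\pi_a$ is positive, the score of one observation is $d_A/\pi_A$. Its mean is $D^{\mathrm T}\mathbf 1=0$, and its covariance is the Fisher information
$$I(\theta)=D^{\mathrm T}WD,\qquad W=\operatorname{diag}(1/\pi_a).$$

## III. Theoretical Properties of the MLE

The two conditions below are Assumptions 1 and 3 of [1].

**Assumption 1 (Identifiability).** *If $\mathbf 1_a^{\mathrm T}Bu=0$ for every $a$ with $\mu_a>0$, then $u=0$.*

Equivalently, $D$ is injective, so there is a $\sigma>0$ with $\|Du\|\ge\sigma\|u\|$ for all $u$. In particular, $I(\theta)$ is positive definite when every $\pi_a$ is positive.

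**Assumption 2 (Positivity).** *For some $c>0$, we have $\min_{i,j\in[p]}(w_i+w_j)>c$.*

The case $i=j$ shows that every $w_j$ is positive. Hence $\theta$ is interior to $\Theta$, and every $\pi_a$ is positive.

**Theorem 1 (Consistency; [1, Theorem 2]).** *Under Assumption 1, for every $\theta\in\Theta$, we have $\widehat\theta_n\to\theta$ and $\widehat w_n\to w$ almost surely.*

**Theorem 2 (Asymptotic normality; [1, Theorem 3]).** *Under Assumptions 1 and 2,*
$$\sqrt n(\widehat\theta_n-\theta)\to N\big(0,I(\theta)^{-1}\big),\qquad \sqrt n(\widehat w_n-w)\to N\big(0,BI(\theta)^{-1}B^{\mathrm T}\big)$$
*in distribution.*

One might instead read the minimum in Assumption 2 as running over $i\ne j$, which allows one $w_j$ to vanish. The normal limit is then false, because $\sqrt n(\widehat w_{n,j}-w_j)\ge0$ while $(BI(\theta)^{-1}B^{\mathrm T})_{jj}>0$. Every $\pi_a$ is still positive, since $|a|\ge2$, so the next result gives the correct limit under that reading.

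**Theorem 3 (Boundary limit).** *Suppose that Assumption 1 holds and every $\pi_a$ is positive. Let $\Pi$ be the projection onto the cone*
$$T=\{u:(Bu)_j\ge0\text{ whenever }w_j=0\}$$
*in the inner product $u^{\mathrm T}I(\theta)v$. Then $\sqrt n(\widehat\theta_n-\theta)\to\Pi(Z)$ in distribution, where $Z\sim N(0,I(\theta)^{-1})$.*

Limits of this form are classical [10], [11], and Heinzel [12] derives one for a related mixture model. We prove Theorem 3 in Appendix II.

## IV. Proof by Comparison with a Reference Point

### A. The inequality

**Lemma 1 (Distance to the MLE).** *Let Assumption 1 hold and let $t\in\Theta$. Suppose that $f_a=r_a\pi_a(t)$ with $r_a\ge1/2$ for every $a$. Then*
$$\frac{\sigma^2}{8}\|\widehat\theta_n-t\|^2\le(\widehat\theta_n-t)^{\mathrm T}D^{\mathrm T}r. \tag{3}$$
*In particular, $\|\widehat\theta_n-t\|\le8\sigma^{-2}\|D^{\mathrm T}r\|$.*

*Proof.* Write $q=\pi(t)$ and $\widehat q=\pi(\widehat\theta_n)$, and note that $f_a=0$ exactly when $q_a=0$. The arithmetic–geometric mean inequality with weights $f_a$, followed by the definition of the MLE, gives
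$$\sum_a r_a\sqrt{\widehat q_aq_a}=\sum_{f_a>0}f_a\Big(\frac{\widehat q_a}{q_a}\Big)^{1/2}\ \ge\ \prod_{f_a>0}\Big(\frac{\widehat q_a}{q_a}\Big)^{f_a/2}\ \ge\ 1=\sum_a r_aq_a .$$
Expanding the square therefore yields
$$\sum_a r_a\big(\sqrt{\widehat q_a}-\sqrt{q_a}\big)^2\le\sum_a r_a(\widehat q_a-q_a)=(\widehat\theta_n-t)^{\mathrm T}D^{\mathrm T}r .$$
Since $r_a\ge1/2$ and $\sqrt{\widehat q_a}+\sqrt{q_a}\le2$, the left side is at least $\|\widehat q-q\|^2/8\ge\sigma^2\|\widehat\theta_n-t\|^2/8$. This proves (3), and the Cauchy–Schwarz inequality gives the last claim. ∎

### B. The true parameter and consistency

*Proof of Theorem 1.* Take $t=\theta$. Put $r_a=f_a/\pi_a$ if $\pi_a>0$, and $r_a=1$ otherwise. Almost surely, no set with $\pi_a=0$ is ever observed, so $f_a=r_a\pi_a$ for all $a$ and $n$. By the strong law, $r\to\mathbf 1$ almost surely. Thus Lemma 1 applies for all large $n$, and
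$$\|\widehat\theta_n-\theta\|\le8\sigma^{-2}\|D^{\mathrm T}r\|\to8\sigma^{-2}\|D^{\mathrm T}\mathbf 1\|=0 .$$
Finally, $\widehat w_n-w=B(\widehat\theta_n-\theta)$. ∎

### C. The least squares fit and normality

Let $\varepsilon_n=\|f-\pi\|$, so that $\mathbb E\varepsilon_n^2=\sum_a\pi_a(1-\pi_a)/n\le1/n$. We write $O(\varepsilon_n^k)$ for a quantity of norm at most $C\varepsilon_n^k$ whenever $\varepsilon_n\le\varepsilon_0$. The positive constants $C$ and $\varepsilon_0$ depend only on the design and on $w$.

*Proof of Theorem 2.* The least squares fit of $\pi(t)$ to $f$ with weight matrix $W$ is
$$\widetilde\theta_n=\theta+I(\theta)^{-1}D^{\mathrm T}W(f-\pi)=\theta+\frac1n\sum_{i=1}^nI(\theta)^{-1}\frac{d_{A_i}}{\pi_{A_i}} . \tag{4}$$
By the central limit theorem,
$$\sqrt n(\widetilde\theta_n-\theta)\to N\big(0,I(\theta)^{-1}\big). \tag{5}$$

Consider any $t=\theta+O(\varepsilon_n)$, and put $q=\pi(t)$ and $r_a=f_a/q_a$. Both $f$ and $q$ equal $\pi+O(\varepsilon_n)$, so $q_a\ge\pi_a/2$ and $r_a\ge1/2$ when $\varepsilon_n$ is small. In the identity
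$$r_a=1+\frac{f_a-q_a}{\pi_a}+\frac{(f_a-q_a)(\pi_a-q_a)}{\pi_aq_a},$$
the last term is $O(\varepsilon_n^2)$. Multiplying by $D^{\mathrm T}$ and using (2) and (4), we obtain
$$D^{\mathrm T}r=D^{\mathrm T}W(f-q)+O(\varepsilon_n^2)=I(\theta)(\widetilde\theta_n-t)+O(\varepsilon_n^2). \tag{6}$$

Now take $t=\widetilde\theta_n$. This point is $\theta+O(\varepsilon_n)$ by (4), and it lies in $\Theta$ for small $\varepsilon_n$ because $\theta$ is interior. The leading term of (6) vanishes, so Lemma 1 gives
$$\widehat\theta_n=\widetilde\theta_n+O(\varepsilon_n^2). \tag{7}$$
Since $\mathbb E\varepsilon_n^2\le1/n$, both $\varepsilon_n$ and $\sqrt n\,\varepsilon_n^2$ tend to zero in probability. By Slutsky's lemma, (5) also holds for $\widehat\theta_n$. Multiplying by $B$ gives the limit for $\widehat w_n$. ∎

The fit $\widetilde\theta_n$ depends on the unknown $\theta$ through $W$. This causes no difficulty, because Lemma 1 is deterministic and holds for any admissible reference point.

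**Example 2 (Four colors, continued).** Let $w=\mathbf 1/4$ in Example 1. Then $\pi_a=1/6$ and $I(\theta)=\frac43B^{\mathrm T}B$. If $\widehat\gamma_j$ is the fraction of reported pairs containing color $j$, then (4) and (7) give
$$\widehat w_{n,j}=\frac{3\widehat\gamma_j-1}{2}+O_{\mathbb P}(1/n).$$
The limiting covariance is $\frac34(I_4-\frac14\mathbf 1\mathbf 1^{\mathrm T})$, three times that of the sample proportions computed from the true colors.

## V. Conclusion and Further Remarks

Consistency and asymptotic normality of the MLE under subset privacy follow from one inequality, evaluated at two points. Neither conclusion is used to prove the other. Equation (7) adds that the MLE differs from an average of independent vectors by $O_{\mathbb P}(1/n)$.

The argument uses only the relations (2) and the injectivity of $D$, so it applies unchanged to any known injective channel between finite alphabets, including randomized response. Its constants depend on the design and on $w$, and we make no claim about the MLE when $p$ grows with $n$.

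## Appendix I. Further Comparison with Earlier Proofs

The methods below cover far more models than ours. We compare only the work that each requires for Theorems 1 and 2.

1) *Local expansion* [2]–[4]. Consistency is proved first, and the likelihood or its gradient is then expanded near $\theta$, with a remainder that must be controlled at the unknown maximizer. Lemma 1 is global, so we need no localization of the MLE. Our only remainder is one explicit fraction at an explicit point.

2) *Convexity* [5]. This route combines a quadratic expansion, a lemma passing from pointwise to uniform convergence, and a lemma on the nearness of minimizers. It gives convergence in probability at interior points. Theorem 1, which is almost sure and includes the boundary, would need a further argument.

3) *Fixed point bounds* [7]. These give deterministic expansions like (7), but they use a contraction argument and control of the Hessian on a ball. Lemma 1 uses neither.

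4) *An exact identity* [6]. This is the shortest earlier route that we know. In the present model, an interior MLE satisfies
$$\widehat\theta_n-\theta=I(\widehat\theta_n)^{-1}D^{\mathrm T}\operatorname{diag}\big(1/\pi_a(\widehat\theta_n)\big)(f-\pi).$$
To reach both theorems from this identity, one also proves consistency on the closed simplex, deduces that the MLE is eventually interior and solves the likelihood equation, and passes to the limit in the random matrices. In Section IV, the consistency lemma itself gives normality, all matrices are deterministic, and the MLE is used only through one comparison of likelihood values. For the same reason, our proof continues to work on the boundary, where the displayed identity can fail.

## Appendix II. Proof of the Boundary Limit

The derivations of (4)–(6) use only Assumption 1 and the positivity of the $\pi_a$. Take
$$t=\theta+\Pi(\widetilde\theta_n-\theta).$$
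The projection $\Pi$ is Lipschitz and fixes $0$, so $t=\theta+O(\varepsilon_n)$. Every sufficiently short $u\in T$ satisfies $w+Bu\ge0$, so $t\in\Theta$ when $\varepsilon_n$ is small.

Because $\widehat\theta_n-\theta\in T$, the obtuse-angle property of projection onto a convex set gives
$$(\widehat\theta_n-t)^{\mathrm T}I(\theta)(\widetilde\theta_n-t)\le0 .$$
Substituting (6) into (3) and dropping this term, we find $\widehat\theta_n=t+O(\varepsilon_n^2)$. Since $\Pi$ is positively homogeneous,
$$\sqrt n(\widehat\theta_n-\theta)=\Pi\big(\sqrt n(\widetilde\theta_n-\theta)\big)+o_{\mathbb P}(1).$$
Theorem 3 follows from (5) and the continuity of $\Pi$. ∎

## Appendix III. Identifiability and the Other Estimators

### A. Identifiability

The set $\Theta$ has nonempty interior. By (2), the map $t\mapsto\pi(t)$ is therefore injective on $\Theta$ exactly when $D$ is injective, which is Assumption 1.

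If $\mathbf 1_a^{\mathrm T}v=0$ for all $a$, then (1) gives $\mathbf 1^{\mathrm T}v=0$, so $v=Bu$ for some $u$. As $B$ is injective, Assumption 1 holds exactly when the vectors $\mathbf 1_a$ span $\mathbb R^p$. This proves [1, Theorem 1] and extends its second assertion to every conditional design.

### B. Method of moments

Let $Q=\sum_a\mu_a\mathbf 1_a\mathbf 1_a^{\mathrm T}$. Under Assumption 1, this matrix is positive definite by the spanning property. The average $\widehat\gamma=n^{-1}\sum_i\mathbf 1_{A_i}=\sum_af_a\mathbf 1_a$ has mean $\gamma=Qw$. As observed in [1, Theorem 4], the central limit theorem then shows that $\widehat w_{\rm MoM}=Q^{-1}\widehat\gamma$ satisfies
$$\sqrt n(\widehat w_{\rm MoM}-w)\to N\big(0,Q^{-1}\operatorname{Cov}(\mathbf 1_A)Q^{-1}\big).$$

### C. One-step estimator

Suppose that Assumption 1 holds and every $\pi_a$ is positive. Let $t$ consist of the first $p-1$ coordinates of $\widehat w_{\rm MoM}$, so that $t=\theta+O(\varepsilon_n)$. With $q$ and $r$ as in Section IV-C, the log-likelihood $l_n(t)=n\sum_af_a\ln\pi_a(t)$ satisfies
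$$\frac1n\nabla l_n(t)=D^{\mathrm T}r,\qquad-\frac1n\nabla^2l_n(t)=\sum_a\frac{f_a}{q_a^2}d_ad_a^{\mathrm T}=I(\theta)+O(\varepsilon_n).$$
By (6), the Newton step is
$$t-\nabla^2l_n(t)^{-1}\nabla l_n(t)=\widetilde\theta_n+O(\varepsilon_n^2),$$
so it has the limit (5). This is [1, Theorem 5], with the plus sign printed in its Eq. (7) corrected to the minus sign of Newton's method.

### D. High-dimensional case

The uniform design, for $p\ge4$, gives equal weight to all sets with $2\le|a|\le p-2$. Counting the sets that contain one or two given categories shows that
$$Q=(1-\rho)I_p+\rho\mathbf 1\mathbf 1^{\mathrm T},\qquad\rho=\frac{2^{p-2}-p+1}{2^{p-1}-p-1}\in\Big[0,\frac12\Big].$$
Hence $\|\widehat w_{\rm MoM}-w\|\le2\|\widehat\gamma-\gamma\|$. The same bound holds for the closed form $(\widehat\gamma-\rho\mathbf 1)/(1-\rho)$ also used in [1], whose error is $(\widehat\gamma-\gamma)/(1-\rho)$.

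Each coordinate of $\widehat\gamma$ has variance at most $1/(4n)$. For either version, this and the Cauchy–Schwarz inequality give
$$\mathbb E\|\widehat w_{\rm MoM}-w\|^2\le\frac pn,\qquad\mathbb E\|\widehat w_{\rm MoM}-w\|_1^2\le\frac{p^2}n .$$
Markov's inequality now proves [1, Theorem 6], with the condition $(p^2\ln p)/n\to0$ for $L_1$ consistency weakened to $p^2/n\to0$.

## References

[1] G. Wang and J. Ding, "Subset privacy: Draw from an obfuscated urn," arXiv:2107.02013, 2021.

[2] H. Cramér, *Mathematical Methods of Statistics*. Princeton University Press, 1946.

[3] C. R. Rao, "Maximum likelihood estimation for the multinomial distribution," *Sankhyā*, vol. 18, pp. 139–148, 1957.

[4] M. W. Birch, "A new proof of the Pearson–Fisher theorem," *Ann. Math. Statist.*, vol. 35, no. 2, pp. 817–824, 1964.

[5] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," preprint, 1993; arXiv:1107.3806.

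[6] M. J. van der Laan, "An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models," *Bernoulli*, vol. 1, no. 4, pp. 335–341, 1995.

[7] A. K. Kuchibhotla, "Deterministic inequalities for smooth M-estimators," arXiv:1809.05172, 2018.

[8] S. van de Geer, "Hellinger-consistency of certain nonparametric maximum likelihood estimators," *Ann. Statist.*, vol. 21, no. 1, pp. 14–44, 1993.

[9] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[10] H. Chernoff, "On the distribution of the likelihood ratio," *Ann. Math. Statist.*, vol. 25, no. 3, pp. 573–578, 1954.

[11] S. G. Self and K.-Y. Liang, "Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions," *J. Amer. Statist. Assoc.*, vol. 82, pp. 605–610, 1987.

[12] C. S. Heinzel, "Consistency and central limit results for the maximum likelihood estimator in the admixture model," arXiv:2507.19564, 2025.
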